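# A short proof of pivotal RKHS inference in functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dette and Tang proposed a self-normalized test for relevant hypotheses about the slope in a functional linear model for time series. We give a short proof of their main theorem under a subset of their assumptions. The normal equation of the penalized estimator is treated as a perturbation of the identity on $L^2$, which reduces the problem to a real-valued partial sum. One elementary maximal inequality then controls every random term. Neither empirical process theory nor a limit theorem for Hilbert space valued sums is needed. The proof allows a general normalizing sequence. We show that the original normalization always gives a degenerate limit, and we also obtain a non-degenerate version of the theorem.

**Keywords:** functional linear regression, maximal inequality, $m$-approximability, relevant hypotheses, self-normalization

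## 1 Introduction

Regression on a random curve is a basic problem of functional data analysis (see Ramsay and Silverman, 2005). Its most studied instance is the linear model

$$Y_i=\int_0^1X_i(t)\beta_0(t)\,dt+\varepsilon_i,\qquad i\in\mathbb Z,\tag{1.1}$$

in which we take the predictors and the errors to be centred stationary time series. The slope $\beta_0$ can be estimated by principal components or Tikhonov regularization (Hall and Horowitz, 2007), or by penalized least squares in a reproducing kernel Hilbert space (RKHS; Yuan and Cai, 2010). For independent data, inference with RKHS estimators was developed by Shang and Cheng (2015); see also Mostafaiy (2026). For time series, Dette and Tang (2022) considered the relevant hypotheses

$$H_0:\ d_0\le\Delta\quad\text{versus}\quad H_1:\ d_0>\Delta,\qquad\text{where } d_0=\int_0^1\beta_0^2(t)\,dt.\tag{1.2}$$

Their main result (their Theorems 2.3–2.5) is an invariance principle for the squared norm of the sequential RKHS estimator, together with the pivotal limit and the test that follow from it. The only proof we know is the original one. It combines truncation of the predictors, an exponential inequality, chaining and peeling over Sobolev balls, a fixed point argument in the RKHS, and an adaptation of the Hilbert space invariance principle of Berkes et al. (2013).

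The purpose of this paper is to prove the result without these tools. Our starting point is that one of the rate conditions of Dette and Tang makes the norm of the regularized inverse, as an operator on $L^2$, of order $o(\sqrt n)$. The sample covariance operator has an error of order $n^{-1/2}$. Hence the product of the two is small, and the triangle inequality applied to the normal equation bounds the estimation error. One inner product with $\beta_0$ then leaves a real-valued partial sum.

The argument also shows that the limiting variance $\sigma_d^2$ of Dette and Tang is always zero, so that their assertions under the hypothesis $\sigma_d^2>0$ are vacuous. Our proof does not rely on this. It covers a class of normalizations that contains theirs. With undersmoothing and a mild condition on the errors, it gives the pivotal limit for every nonzero slope allowed by their assumptions.

Section 2 introduces the estimator and states the results. They are proved in Appendix A, using three lemmas proved in Appendix B. All comments on Dette and Tang (2022) refer to the arXiv version. Its extensions to two samples and to functional responses are not treated here.

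The closest other work is Kutta et al. (2022), who study (1.2) for a spectral cut-off estimator under $\phi$-mixing. Moving the regularized inverse onto the slope in the expansion of the squared norm, as we do below, is the idea behind their "smoothness shift". Perturbing a regularized inverse by the covariance error is standard for Tikhonov estimators (see Hall and Horowitz, 2007). The self-normalization is due to Dette et al. (2020). Our maximal inequality is an elementary relative of that of Peligrad et al. (2007), proved by telescoping conditional expectations in the spirit of McLeish (1975). We identify the limit process through asymptotically independent increments, following Billingsley (1968, Section 19).

## 2 The scalar response model

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2([0,1])$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm, and $(x\otimes x)f=\langle x,f\rangle x$. For a random element $Z$ and $q<\infty$, put $\|Z\|_q=(\mathrm E\|Z\|^q)^{1/q}$. The symbol $\lesssim$ denotes inequality up to a constant that depends neither on $n$ and $\lambda$ nor on running indices. Weak convergence of processes in the supremum norm is denoted by $\rightsquigarrow$, and $\mathbb B$ is a standard Brownian motion.

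### 2.1 The RKHS estimator

Let $\mathcal H$ be the Sobolev space of order $m$ on $[0,1]$, let $\beta_0\in\mathcal H$, and put $J(\beta_1,\beta_2)=\langle\beta_1^{(m)},\beta_2^{(m)}\rangle$. For $\lambda=\lambda_n\in(0,1]$, the estimator computed from the first $k\le n$ observations is

$$\hat\beta_k=\operatorname*{arg\,min}_{\beta\in\mathcal H}\Big[\frac1k\sum_{i=1}^k\big(Y_i-\langle X_i,\beta\rangle\big)^2+\lambda J(\beta,\beta)\Big].\tag{2.1}$$

Let $C=\mathrm E(X_0\otimes X_0)$ and $V(\beta_1,\beta_2)=\langle C\beta_1,\beta_2\rangle$.

**Assumption A1.** The operator $C$ is injective and has a continuous kernel.

Under A1, the inner product $\langle\cdot,\cdot\rangle_K=V+\lambda J$ induces, for each $\lambda$, a norm on $\mathcal H$ equivalent to the Sobolev norm (Yuan and Cai, 2010, Proposition 2).

**Assumption A2.** There are functions $\varphi_j\in\mathcal H$ and constants $a\ge0$ and $D>a+1/2$ such that

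$$V(\varphi_j,\varphi_{j'})=\delta_{jj'},\qquad J(\varphi_j,\varphi_{j'})=\rho_j\delta_{jj'},\qquad \|\varphi_j\|_\infty\lesssim j^a,$$

and $\rho_j\asymp j^{2D}$ as $j\to\infty$. For each $\beta\in\mathcal H$, the series $\sum_jV(\beta,\varphi_j)\varphi_j$ converges to $\beta$ in $\|\cdot\|_K$.

Define the regularized inverse $\tau$ and the bias $b_\lambda$ by

$$\tau f=\sum_j\frac{\langle f,\varphi_j\rangle}{1+\lambda\rho_j}\varphi_j\quad(f\in L^2),\qquad b_\lambda=\sum_j\frac{\lambda\rho_jV(\beta_0,\varphi_j)}{1+\lambda\rho_j}\varphi_j .$$

These are $\tau_\lambda(f)$ and $W_\lambda(\beta_0)$ in the notation of Dette and Tang. The operator $\tau$ is symmetric on $L^2$, and comparing coefficients gives

$$\langle\tau f,\beta\rangle_K=\langle f,\beta\rangle,\qquad\langle b_\lambda,\beta\rangle_K=\lambda J(\beta_0,\beta)\qquad(\beta\in\mathcal H).\tag{2.2}$$

Throughout, we use the notation

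$$M=\lambda^{-(2a+1)/(2D)},\qquad r_n=n^{-1/2}+\lambda,\qquad g=\tau\beta_0,\qquad\gamma_j=\mathrm E(\varepsilon_0\varepsilon_j),$$

$$s_\lambda^2=\mathrm E\langle X_0,g\rangle^2=\sum_j\frac{\langle\beta_0,\varphi_j\rangle^2}{(1+\lambda\rho_j)^2},\qquad\sigma_\lambda^2=\sum_{j\in\mathbb Z}\gamma_j\,\mathrm E\big(\langle X_0,g\rangle\langle X_j,g\rangle\big).\tag{2.3}$$

### 2.2 Pivotal inference

**Assumption A3.**

- (A3.1) $\mathrm E\exp(\varpi\|X_0\|^2)<\infty$ for some $\varpi>0$.
- (A3.2) $\mathrm E\langle X_0,\beta\rangle^4\le c_0V(\beta,\beta)^2$ for some $c_0$ and all $\beta\in\mathcal H$.
- (A3.3) $\sum_j\rho_j^2V(\beta_0,\varphi_j)^2<\infty$.

**Assumption A4.** As $n\to\infty$, we have $\lambda\to0$, $M^2/n\to0$ and $n\lambda^2/M\to0$.

**Assumption A5.** There are two independent i.i.d. sequences $(\xi_i)$ and $(\eta_i)$ and measurable maps $h_1,h_2$ with $X_i=h_1(\dots,\xi_{i-1},\xi_i)$ and $\varepsilon_i=h_2(\dots,\eta_{i-1},\eta_i)$. Both $X_i$ and $\varepsilon_i$ are centred. For some $p\in(2,3)$ and $\kappa>p$, we have $\|\varepsilon_0\|_p<\infty$ and

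$$\sum_{\ell\ge1}\Big(\|X_0-X_{0,\ell}\|_p^{p/\kappa}+\|\varepsilon_0-\varepsilon_{0,\ell}\|_p^{p/\kappa}\Big)<\infty .$$

Here $X_{0,\ell}$ and $\varepsilon_{0,\ell}$ arise from $X_0$ and $\varepsilon_0$ when the innovations with index at most $-\ell$ are replaced by independent copies.

**Remark 2.1.** All these conditions are imposed by Dette and Tang (2022); for the independence of errors and predictors, see their Remark 2.2. We omit their condition (A3.4) and their two rate conditions involving $\log n$. From (A3.1) we use only that $\|X_0\|_{2p/(p-2)}<\infty$. Since $D>a+1/2$, we have $\lambda M\to0$, and therefore

$$Mr_n\to0.\tag{2.4}$$

Fix $\nu_0\in(0,1]$. Unless stated otherwise, $\max_k$ is taken over $\lfloor n\nu_0\rfloor\le k\le n$. Our first result, proved in Section A.1, linearizes the estimator and its squared norm.

**Theorem 2.1** (Uniform linearization). *Under Assumptions A1–A5,*

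$$\max_k\|\hat\beta_k-\beta_0\|=O_p(\sqrt M\,r_n),\tag{2.5}$$

$$\sup_{\nu\in[\nu_0,1]}\Big\|\nu\big(\hat\beta_{\lfloor n\nu\rfloor}-\beta_0+b_\lambda\big)-\frac1n\sum_{i=1}^{\lfloor n\nu\rfloor}\varepsilon_i\,\tau X_i\Big\|_K=O_p(Mr_n/\sqrt n),\tag{2.6}$$

$$\sqrt n\max_k\Big|\|\hat\beta_k\|^2-d_0+2\langle b_\lambda,\beta_0\rangle-\frac2k\sum_{i=1}^k\varepsilon_i\langle X_i,g\rangle\Big|=O_p\big\{(\sqrt{s_\lambda}+\sqrt n\,r_n)Mr_n\big\}.\tag{2.7}$$

The bound (2.6) implies Theorem 2.1 of Dette and Tang. Indeed, their rate is $n^{-1/2}\lambda^{-\varsigma}(\sqrt\lambda+\sqrt{M/n})\sqrt{\log n}$, with an exponent $\varsigma$ for which $\lambda^{-\varsigma}\ge\sqrt M$, and we have $\sqrt M\lambda\le\sqrt\lambda$.

Next we consider normalizing constants $c_n>0$ such that

$$c_n(1+s_\lambda)=O(1),\qquad c_n\sigma_\lambda\to\sigma\in[0,\infty).\tag{2.8}$$

Let $S_n$ be the piecewise linear process on $[0,1]$ with nodes

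$$S_n(k/n)=\frac{c_n}{\sqrt n}\sum_{i=1}^k\varepsilon_i\langle X_i,g\rangle,\qquad0\le k\le n.$$

The following result is proved in Section A.2.

**Theorem 2.2** (Scalar invariance principle). *Under Assumptions A1–A5 and (2.8), $S_n\rightsquigarrow\sigma\mathbb B$ in $C([0,1])$.*

The process of interest is

$$\hat{\mathbb G}_n(\nu)=c_n\sqrt n\,\nu^2\big(\|\hat\beta_{\lfloor n\nu\rfloor}\|^2-d_0\big),\qquad\nu\in[\nu_0,1].$$

Dette and Tang take $c_n=1/M$. They put $U_i=\varepsilon_i\tau X_i/M$ and define

$$C_{U,\lambda}(t,t')=\sum_{j\in\mathbb Z}\operatorname{cov}\{U_0(t),U_j(t')\},\qquad\sigma_d^2=\lim_{\lambda\downarrow0}\iint C_{U,\lambda}(t,t')\beta_0(t)\beta_0(t')\,dt\,dt'.$$

Because $\langle U_i,\beta_0\rangle=\varepsilon_i\langle X_i,g\rangle/M$, this means that $\sigma_d=\lim_{\lambda\downarrow0}\sigma_\lambda/M$. The next three theorems, proved in Section A.3, contain the theorems of Dette and Tang with the same numbers.

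**Theorem 2.3.** *Let Assumptions A1–A5 hold. If $(c_n)$ satisfies (2.8) and*

$$c_n(1+s_\lambda)\sqrt n\,\lambda\to0,\tag{2.9}$$

*then*

$$\{\hat{\mathbb G}_n(\nu)\}_{\nu\in[\nu_0,1]}\rightsquigarrow\{2\sigma\nu\,\mathbb B(\nu)\}_{\nu\in[\nu_0,1]}\qquad\text{in }\ell^\infty([\nu_0,1]).$$

*Conditions (2.8) and (2.9) are satisfied in each of the following cases:*

*(a) $c_n=1/M$ and $\sigma=\sigma_d$, without further assumptions;*

*(b) $c_n=1/\sigma_\lambda$ and $\sigma=1$, provided that*

$$\beta_0\ne0,\qquad n\lambda^2\to0,\qquad\liminf_{n\to\infty}\sigma_\lambda/s_\lambda>0.\tag{2.10}$$

Let $\omega$ be a probability measure on $[\nu_0,1]$. We exclude the point mass at $1$, for which the ratios below are undefined. Put

$$\hat{\mathbb T}_n=\|\hat\beta_n\|^2,\qquad\hat{\mathbb V}_n=\Big\{\int\nu^4\big(\|\hat\beta_{\lfloor n\nu\rfloor}\|^2-\|\hat\beta_n\|^2\big)^2\,\omega(d\nu)\Big\}^{1/2}.$$

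**Theorem 2.4.** *Let Assumptions A1–A5 hold. If $\sigma_d^2>0$ or if (2.10) holds, then*

$$\frac{\hat{\mathbb T}_n-d_0}{\hat{\mathbb V}_n}\overset d\longrightarrow\mathbb W=\frac{\mathbb B(1)}{\big\{\int|\nu\mathbb B(\nu)-\nu^2\mathbb B(1)|^2\,\omega(d\nu)\big\}^{1/2}}.$$

**Theorem 2.5.** *Let Assumptions A1–A5 hold, let $\Delta>0$ and $\alpha\in(0,1)$, and let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\mathbb W$. Then*

$$\lim_{n\to\infty}\mathrm P\big(\hat{\mathbb T}_n>q_{1-\alpha}\hat{\mathbb V}_n+\Delta\big)=\begin{cases}0&\text{if }d_0<\Delta,\\ \alpha&\text{if }d_0=\Delta\text{ and either }\sigma_d^2>0\text{ or (2.10) holds},\\ 1&\text{if }d_0>\Delta.\end{cases}$$

**Remark 2.2** (The normalization $1/M$). By Lemmas B.1 and B.3,

$$|C_{U,\lambda}(t,t')|\le M^{-2}\sum_j|\gamma_j|\,\sup_u\mathrm E\{(\tau X_0)(u)\}^2\lesssim M^{-1}\to0.$$

Hence $\sigma_d=0$, which is our reason for including case (b). Moreover, Lemma B.2 with $\zeta_i=\varepsilon_i$ and $z_i=\tau X_i$ gives

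$$\max_{1\le k\le n}\Big\|n^{-1/2}\sum_{i\le k}U_i\Big\|=O_p(M^{-1/2}).$$

Thus the Gaussian approximation of these sums in Theorem 2.2 of Dette and Tang also holds, and its limit is the zero process.

**Remark 2.3** (Condition (2.10)). Assumption A4 and $n\lambda^2\to0$ hold together for $\lambda=n^{-\theta}$ with $1/2<\theta<D/(2a+1)$. This range is nonempty by A2.

For $\beta_0\neq0$, the last condition in (2.10) holds whenever the spectral density $f_\varepsilon$ of the errors has no zero. Indeed, $f_\varepsilon$ is continuous, and $\mathrm E(\sum_ix_i\varepsilon_i)^2\ge2\pi\min f_\varepsilon\sum_ix_i^2$ for real $x_i$. Conditioning on the predictors gives $\sigma_\lambda^2\ge2\pi s_\lambda^2\min f_\varepsilon$. Boundedness of $\sigma_\lambda$ is not required.

## A Proofs of the main results

If $\zeta_i=F(\dots,u_{i-1},u_i)$ is a function of an i.i.d. sequence $(u_i)$, we write

$$\zeta_i^{(\ell)}=\mathrm E(\zeta_i\mid u_{i-\ell+1},\dots,u_i).$$

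The underlying sequence is $(\xi_i)$ for functions of the predictors and $(\eta_i)$ for the errors. We also put $Q_i=X_i\otimes X_i-C$.

### A.1 Proof of Theorem 2.1

Let $R_k=k^{-1}\sum_{i\le k}Q_i$ and $N_k=k^{-1}\sum_{i\le k}\varepsilon_i\tau X_i$. We apply Lemma B.2 with $q=2$ and the following choices, where $A$, $B$ and $Z$ are given up to constants.

| $\zeta_i$ | $z_i$ | $A$ | $B$ | $Z$ |
|---|---|---|---|---|
| $Q_i$ | $1$ | $1$ | $1$ | $1$ |
| $Q_ig$ | $1$ | $s_\lambda$ | $M$ | $1$ |
| $\varepsilon_i$ | $\tau X_i$ | $1$ | $1$ | $\sqrt M$ |

These values come from Lemmas B.1 and B.3, together with the bound $\|Q_0g\|_2\le\|X_0\|_4\|\langle X_0,g\rangle\|_4\lesssim s_\lambda$, which follows from (A3.2). We obtain

$$\max_k\|R_k\|=O_p(n^{-1/2}),\quad\max_k\|R_kg\|=O_p\big(\sqrt{s_\lambda M/n}\big),\quad\max_k\|N_k\|=O_p\big(\sqrt{M/n}\big).\tag{A.1}$$

Let $c_1$ be the constant of Lemma B.1. Since $M/\sqrt n\to0$, the event $\{c_1M\max_k\|R_k\|\le1/2\}$ has probability tending to one, and we work on this event. The quadratic part of the criterion (2.1) is $\|\beta\|_K^2+\langle R_k\beta,\beta\rangle$. By (B.1) it lies between $\frac12\|\beta\|_K^2$ and $\frac32\|\beta\|_K^2$, so the minimizer exists and is unique.

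For $e_k=\hat\beta_k-\beta_0$, the first-order condition reads

$$\langle e_k,\beta\rangle_K+\langle R_ke_k,\beta\rangle=\frac1k\sum_{i\le k}\varepsilon_i\langle X_i,\beta\rangle-\lambda J(\beta_0,\beta)\qquad(\beta\in\mathcal H).$$

By (2.2), this is the identity

$$e_k=N_k-b_\lambda-\tau R_ke_k.\tag{A.2}$$

All three assertions follow from it.

First, $\|\tau R_ke_k\|\le c_1M\|R_k\|\|e_k\|\le\|e_k\|/2$. Hence $\|e_k\|\le2\|N_k\|+2\|b_\lambda\|$, and (2.5) follows from (A.1) and (B.2).

Second, for $k=\lfloor n\nu\rfloor$, the function inside the norm in (2.6) equals $(\nu-k/n)N_k-\nu\tau R_ke_k$. By (B.1), its $K$-norm is at most

$$\sqrt{c_1M}\,\Big(\frac1{nk}\sum_{i\le n}|\varepsilon_i|\|X_i\|+\|R_k\|\|e_k\|\Big)=O_p\big(\sqrt M/n+Mr_n/\sqrt n\big),$$

uniformly in $\nu$. This gives (2.6).

Third, insert (A.2) into the linear term of $\|\hat\beta_k\|^2-d_0=2\langle e_k,\beta_0\rangle+\|e_k\|^2$. Since $\tau$ and $R_k$ are symmetric,

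$$\|\hat\beta_k\|^2-d_0+2\langle b_\lambda,\beta_0\rangle-\frac2k\sum_{i\le k}\varepsilon_i\langle X_i,g\rangle=\|e_k\|^2-2\langle e_k,R_kg\rangle .$$

By (2.5) and (A.1), the right-hand side is $O_p\big(Mr_n^2+Mr_n\sqrt{s_\lambda/n}\big)$, uniformly in $k$. This is (2.7). ∎

### A.2 Proof of Theorem 2.2

Put $w_i=c_n\langle X_i,g\rangle$. By (A3.2), (2.8), (B.3) and Lemma B.3,

$$\|w_0\|_p\le\|w_0\|_4\lesssim c_ns_\lambda\lesssim1,\qquad\|w_0-w_0^{(\ell)}\|_2\lesssim c_n\|g\|/\ell\lesssim M/\ell.\tag{A.3}$$

**Step 1: tightness.** Lemma B.2 with $q=p$, $\zeta_i=\varepsilon_i$ and $z_i=w_i$, together with stationarity, gives

$$\|S_n(\nu)-S_n(\nu')\|_p\lesssim|\nu-\nu'|^{1/2}.$$

This holds first at the nodes, and then everywhere by linear interpolation. Since $p>2$ and $S_n(0)=0$, the sequence $(S_n)$ is tight in $C([0,1])$ by Kolmogorov's criterion (Billingsley, 1968, Theorem 12.3). For the same reason, the variables $S_n(\nu)^2$ are uniformly integrable. Let $S$ be the weak limit of a subsequence.

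**Step 2: moments.** We have $\mathrm ES_n(\nu)=0$ and

$$\mathrm ES_n(k/n)^2=\frac1n\sum_{|j|<k}(k-|j|)\gamma_j\mathrm E(w_0w_j).$$

As $\sum_j|\gamma_j|<\infty$, it follows that

$$\max_{0\le k\le n}\Big|\mathrm ES_n(k/n)^2-\frac kn\,c_n^2\sigma_\lambda^2\Big|\lesssim\sum_j\min(1,|j|/n)\,|\gamma_j|\to0.$$

By Step 1, therefore, $\mathrm ES(\nu)=0$ and $\mathrm ES(\nu)^2=\sigma^2\nu$.

**Step 3: independent increments.** Let $L=\lceil\sqrt n\rceil$, and define $S_n^*$ like $S_n$, with $\varepsilon_i^{(L)}w_i^{(L)}$ in place of $\varepsilon_iw_i$. Write

$$\varepsilon_iw_i-\varepsilon_i^{(L)}w_i^{(L)}=\varepsilon_i\big(w_i-w_i^{(L)}\big)+\big(\varepsilon_i-\varepsilon_i^{(L)}\big)w_i^{(L)},$$

and apply Lemma B.2 with $q=2$ to both terms. For the first, $\zeta_i=\varepsilon_i$, and $Z\lesssim M/L$ by (A.3). For the second, $\zeta_i=\varepsilon_i-\varepsilon_i^{(L)}$ satisfies $\zeta_i-\zeta_i^{(\ell)}=\varepsilon_i-\varepsilon_i^{(\max(\ell,L))}$. By Lemma B.3 we may take $A\asymp1/L$ and $B\asymp Z\asymp1$. Thus

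$$\big\|\sup_\nu|S_n(\nu)-S_n^*(\nu)|\big\|_2\lesssim M/L+L^{-1/2}\to0.$$

The summands of $S_n^*$ are $L$-dependent and $L=o(n)$. Hence the increments of $S_n^*$ over finitely many disjoint closed intervals are independent for large $n$. This property passes to $S$, and it extends to adjacent intervals by continuity of the paths.

By Steps 2 and 3, both $S(\nu)$ and $S(\nu)^2-\sigma^2\nu$ are continuous martingales starting at $0$. By Lévy's characterization of Brownian motion, $S$ has the law of $\sigma\mathbb B$. ∎

### A.3 Proofs of Theorems 2.3–2.5

**Proof of Theorem 2.3.** By (2.8) and (2.9), $c_n(\sqrt{s_\lambda}+\sqrt n\,r_n)=O(1)$. In view of (2.4), the error in (2.7) is therefore $o_p(1)$ after multiplication by $c_n$. For the bias, (B.2) gives $c_n\sqrt n|\langle b_\lambda,\beta_0\rangle|\lesssim c_ns_\lambda\sqrt n\lambda\to0$. Consequently,

$$\hat{\mathbb G}_n(\nu)=2\nu\,\frac{n\nu}{\lfloor n\nu\rfloor}\,S_n\Big(\frac{\lfloor n\nu\rfloor}n\Big)+o_p(1)$$

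uniformly in $\nu\in[\nu_0,1]$, and the convergence follows from Theorem 2.2.

In case (a), (B.3) gives $c_n(1+s_\lambda)\lesssim M^{-1/2}$, and $c_n\sigma_\lambda\to\sigma_d$ by definition. So (2.8) holds, and (2.9) follows from $n\lambda^2/M\to0$.

In case (b), $0<d_0=\sum_jV(\beta_0,\varphi_j)\langle\beta_0,\varphi_j\rangle$, so that $\langle\beta_0,\varphi_j\rangle\ne0$ for some $j$. By (2.3), $\liminf s_\lambda>0$. Hence $(1+s_\lambda)/\sigma_\lambda=O(1)$, and both conditions follow from (2.10). ∎

**Proof of Theorem 2.4.** Under either hypothesis, Theorem 2.3 applies with $\sigma>0$. We have

$$\frac{\hat{\mathbb T}_n-d_0}{\hat{\mathbb V}_n}=\frac{\hat{\mathbb G}_n(1)}{\big\{\int|\hat{\mathbb G}_n(\nu)-\nu^2\hat{\mathbb G}_n(1)|^2\,\omega(d\nu)\big\}^{1/2}}.$$

For each $\nu\in(0,1)$, almost surely $\mathbb B(\nu)\ne\nu\mathbb B(1)$. By Fubini's theorem, the denominator of $\mathbb W$ is therefore almost surely positive. The continuous mapping theorem applies, and the factor $2\sigma$ cancels. ∎

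**Proof of Theorem 2.5.** By (2.4) and (2.5), $\hat{\mathbb T}_n\to d_0$ and $\hat{\mathbb V}_n\to0$ in probability. This settles the cases $d_0\ne\Delta$. The distribution of $\mathbb W$ is continuous, because $\mathbb B(1)$ is independent of the bridge $\mathbb B(\nu)-\nu\mathbb B(1)$. The case $d_0=\Delta$ thus follows from Theorem 2.4. ∎

## B Auxiliary results

The first inequality of the next lemma is Lemma 3.1 of Shang and Cheng (2015). We include its proof.

**Lemma B.1.** *Under A1, A2 and (A3.3), there is a constant $c_1$ such that, for all $\lambda\in(0,1]$, $\beta\in\mathcal H$ and $f\in L^2$,*

$$\|\beta\|^2\le c_1M\|\beta\|_K^2,\qquad\|\tau f\|_K^2\le c_1M\|f\|^2,\qquad\|\tau f\|\le c_1M\|f\|.\tag{B.1}$$

*Moreover,*

$$\|b_\lambda\|\lesssim\sqrt M\lambda,\qquad|\langle b_\lambda,\beta_0\rangle|\lesssim\lambda s_\lambda,\tag{B.2}$$

$$\|g\|\lesssim M,\qquad s_\lambda^2\lesssim M,\qquad\mathrm E\|\tau X_0\|^2\le\sup_t\mathrm E\{(\tau X_0)(t)\}^2\lesssim M.\tag{B.3}$$

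*Proof.* Splitting the sum at $j=\lambda^{-1/(2D)}$ and using $2D-2a>1$, we find

$$\sum_j\frac{\|\varphi_j\|_\infty^2}{1+\lambda\rho_j}\le c_1M.$$

We also have

$$\|\beta\|_K^2=\sum_j(1+\lambda\rho_j)V(\beta,\varphi_j)^2,\qquad\|\tau f\|_K^2=\sum_j\frac{\langle f,\varphi_j\rangle^2}{1+\lambda\rho_j}.$$

The Cauchy–Schwarz inequality now gives the first two bounds in (B.1), and these imply the third.

Let $H^2=\sum_j\rho_j^2V(\beta_0,\varphi_j)^2$. The series for $b_\lambda$ gives $\|b_\lambda\|_K\le\lambda H$. With (2.3) and Cauchy–Schwarz, it also gives $|\langle b_\lambda,\beta_0\rangle|\le\lambda Hs_\lambda$. This proves (B.2).

The first two bounds in (B.3) follow from (B.1) and $s_\lambda\le\|g\|_K$. Finally, the random variables $\langle X_0,\varphi_j\rangle$ are orthonormal, so $\mathrm E\{(\tau X_0)(t)\}^2=\sum_j\varphi_j(t)^2/(1+\lambda\rho_j)^2\le c_1M$. ∎

**Lemma B.2** (Maximal inequality). *Let $q\ge2$, let $(u_i)$ be i.i.d., and let $\zeta_i=F(\dots,u_{i-1},u_i)$ be centred. Let the sequence $(z_i)$ be independent of $(u_i)$. Both $\zeta_i$ and $z_i$ are real-valued, except that for $q=2$ one of them may take values in a separable Hilbert space. Suppose that $A\le B$ and that, for all $i$ and all $\ell\ge1$,*

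$$\|\zeta_0\|_q\le A,\qquad\|\zeta_0-\zeta_0^{(\ell)}\|_q\le B/\ell,\qquad\|z_i\|_q\le Z.$$

*Then, with a constant depending only on $q$,*

$$\Big\|\max_{1\le k\le n}\Big\|\sum_{i\le k}z_i\zeta_i\Big\|\Big\|_q\lesssim Z\sqrt{nAB}.$$

*Proof.* For independent centred random variables $x_i$, the inequalities of Doob and Marcinkiewicz–Zygmund give

$$\mathrm E\max_{1\le k\le n}\Big\|\sum_{i\le k}x_i\Big\|^q\lesssim\mathrm E\Big(\sum_{i\le n}\|x_i\|^2\Big)^{q/2}.\tag{B.4}$$

For $q=2$ this also holds in a Hilbert space, by Doob's inequality and orthogonality.

Consider first a centred sequence of the form $y_i=F_\ell(u_{i-\ell+1},\dots,u_i)$. Split $\{1,\dots,n\}$ into its residue classes modulo $\ell$, of sizes $n_1,\dots,n_\ell$. Given $(z_i)$, the terms $z_iy_i$ within one class are independent and centred. By (B.4) and Minkowski's inequality, the maximal partial sum in class $j$ has $L^q$-norm $\lesssim\sqrt{n_j}\,Z\|y_0\|_q$. Since $\sum_j\sqrt{n_j}\le\sqrt{n\ell}$,

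$$\Big\|\max_{1\le k\le n}\Big\|\sum_{i\le k}z_iy_i\Big\|\Big\|_q\lesssim Z\sqrt{n\ell}\,\|y_0\|_q.\tag{B.5}$$

We may assume $A>0$. Put $L=\lceil B/A\rceil\le2B/A$ and write, with convergence in $L^q$,

$$\zeta_i=\zeta_i^{(L)}+\sum_{r\ge0}\big(\zeta_i^{(2^{r+1}L)}-\zeta_i^{(2^rL)}\big).$$

Applying (B.5) to each term bounds the quantity in the lemma by a constant times

$$Z\sqrt n\,\Big(A\sqrt L+\sum_{r\ge0}\sqrt{2^{r+1}L}\,\frac{2B}{2^rL}\Big)\lesssim Z\sqrt n\,\Big(A\sqrt L+\frac B{\sqrt L}\Big)\lesssim Z\sqrt{nAB}.\qquad∎$$

**Lemma B.3.** *Under (A3.1) and A5, we have $\sum_j|\gamma_j|<\infty$ and*

$$\|\varepsilon_0-\varepsilon_0^{(\ell)}\|_p+\|X_0-X_0^{(\ell)}\|_p+\|Q_0-Q_0^{(\ell)}\|_2\lesssim1/\ell.$$

*Proof.* Since $p/\kappa<1$, both $\|\varepsilon_0-\varepsilon_{0,j}\|_p$ and $\|X_0-X_{0,j}\|_p$ are summable in $j$. For $Q_{0,j}=X_{0,j}\otimes X_{0,j}-C$, Hölder's inequality gives

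$$\|Q_0-Q_{0,j}\|_2\le2\|X_0\|_{2p/(p-2)}\|X_0-X_{0,j}\|_p,$$

which is summable as well.

Let $(\zeta,q)$ be one of the pairs $(\varepsilon,p)$, $(X,p)$ and $(Q,2)$. The variable $\zeta_0-\zeta_0^{(j)}$ is the conditional expectation of $\zeta_0-\zeta_{0,j}$ given the original innovations. For $j\le\ell$ we also have $\zeta_0-\zeta_0^{(\ell)}=(\zeta_0-\zeta_0^{(j)})-(\zeta_0-\zeta_0^{(j)})^{(\ell)}$. Conditional expectations are contractions, so

$$\|\zeta_0-\zeta_0^{(\ell)}\|_q\le2\|\zeta_0-\zeta_0^{(j)}\|_q\le2\|\zeta_0-\zeta_{0,j}\|_q.$$

Averaging over $j=1,\dots,\ell$ yields the bound of order $1/\ell$.

Finally, $\varepsilon_{0,j}$ is independent of $\varepsilon_{-j}$ for $j\ge1$. Hence

$$|\gamma_j|=\big|\mathrm E\{(\varepsilon_0-\varepsilon_{0,j})\varepsilon_{-j}\}\big|\le\|\varepsilon_0\|_2\|\varepsilon_0-\varepsilon_{0,j}\|_2,$$

and the right-hand side is summable. ∎
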